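# THE MEMORY COMPLEXITY OF REPLAY-FREE POLICY EVALUATION IN MEAN-FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy shared by $N$ agents on $S$ states can be evaluated while the population evolves, without storing its history. With $d$ linear features, existing methods do this by keeping a $d$-dimensional trace for every agent or, as in DoubleSWEET, for every state. We ask how much memory is necessary to come within a factor $1+\varepsilon$ of the best squared value error that the features allow. For $S>2d$, a large population and discount $\gamma\ge1/2$, we prove that the answer is

$$\widetilde\Theta\big(d\cdot\min\{S,\ d+H/\varepsilon\}\big)\ \text{ bits},\qquad H=\sum_{t=0}^{T-1}\gamma^{2t},$$

where $T$ is the episode length. Thus state-wise traces are nearly optimal on long horizons and can be avoided on large state spaces. The upper bound comes from a new randomized algorithm whose memory depends only logarithmically on both $N$ and $S$. We also find the exact threshold for deterministic learners: every factor above $H$ is attainable with $\widetilde O(d^2)$ bits, whereas every factor below $H$ requires $\Omega(\min\{N,S\})$ bits, even with one feature.

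## 1 INTRODUCTION

In a finite-horizon mean-field game (MFG), the data for policy evaluation arrive one time slice at a time, and each slice contains a transition of every agent. Rewards must be credited to earlier features, so a learner that cannot replay the episode has to carry information between slices. Anonymous (2026) formulated this problem and gave two solutions. Private eligibility traces use $O(Nd+d^2)$ numbers. DoubleSWEET, which builds on expected traces (van Hasselt et al., 2021), uses $O(Sd+d^2)$ numbers. Its least-squares version returns the best linear fit to the value function of the observed flow. No memory lower bound is given there, and both costs are prohibitive when $N$ and $S$ are large.

One can dispense with traces and run LSTD(0) (Bradtke & Barto, 1996) in $O(d^2)$ memory. However, this amplifies the squared approximation error of the features, by a factor of up to $1/(1-\gamma^2)$ in the stationary discounted setting (Tsitsiklis & Van Roy, 1997; 1999). One can instead follow a few agents, but their noisy returns leave an error that persists even when the features are perfect.

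Related work studies this approximation factor as a statistical quantity. Mou et al. (2020) show that it is unavoidable for independent transitions when the sample is small relative to the state space. Amortila et al. (2023) determine its order with unlimited data, and find that it equals one when all states are covered and observed. A large population is in the second regime, so these results place no limit on it. To our knowledge, the dependence of the factor on memory has not been determined.

Our main question is the following: **Can a replay-free learner escape the cost of both $N$ and $S$ without amplifying the approximation error, and how much memory does it then need?**

We make three contributions.

- **The Scout Algorithm:** It attains factor $1+\varepsilon$ with $\widetilde O(d^2+dH/\varepsilon)$ bits, with no assumption on the dynamics. In particular, the memory of LSTD(0) suffices, up to logarithms, for factor $1+H/d$.
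- **Matching Lower Bounds:** Every learner needs $\Omega(\min\{N,dS,d^2+dH/\varepsilon\})$ bits. For fixed $d$, the optimal memory is $\widetilde\Theta(\min\{N,S,1+H/\varepsilon\})$, so a learner must pay for the agents, the states or the horizon. On large state spaces, a constant number of replays does not remove the horizon term.
- **An Exact Deterministic Threshold:** For deterministic learners with memory sublinear in $\min\{N,S\}$, the threshold factor is exactly $H$. As $T\to\infty$ with $\gamma<1$, this is the classical constant $1/(1-\gamma^2)$, which is therefore a barrier for all such learners, however much data they see.

The Scout Algorithm uses several earlier ideas. Repeatedly simulating the residual of a current estimate goes back to Halton (1962). The closest method is that of Munos (2006), who used this for value functions, with a simulator and fresh trajectories at each stage. Refinement with independent sketches appears in Pilanci & Wainwright (2016), online leverage scores in Cohen et al. (2016), and Dirichlet forms for TD learning in Ollivier (2018). Our additions are to run every stage in the same forward pass, and to cancel its variance against the Dirichlet form of LSTD(0). This cancellation gives the optimal rate for large $\varepsilon$ as well as small.

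## 2 PROBLEM SETUP

An episode consists of batches $t=0,\dots,T-1$. Batch $t$ contains the records $(X_t^i,R_{t+1}^i,X_{t+1}^i)$ for $i\in[N]$, with states in $[S]$. Agents in the same state at the same time receive the same reward $r(t,x)$. In an MFG, this is the reward evaluated at the current population distribution. The episode is otherwise arbitrary, so interaction and common noise are allowed.

A *node* is an occupied pair $y=(t,x)$ with $t<T$. Let $n(y)$ count the agents at $y$, and let $n(y,y')$ count those moving from $y$ to the node $y'$. Define

$$P(y,y')=\gamma\frac{n(y,y')}{n(y)},\qquad V=(I-P)^{-1}r,\qquad \langle f,g\rangle=\sum_y n(y)f(y)g(y).\tag{1}$$

The rows of $P$ at time $T-1$ are zero. Thus $V$ is the value function of the observed flow. We write $\|\cdot\|$ for the norm induced by (1) and $|\cdot|$ for the Euclidean norm.

The learner can evaluate a given feature map $\phi(t,x)\in\mathbb R^d$, with $\phi(T,\cdot)=0$. Put $V_w=w^\top\phi$, $\phi_t^i=\phi(t,X_t^i)$ and

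$$\delta_t^i(w)=R_{t+1}^i+\gamma w^\top\phi_{t+1}^i-w^\top\phi_t^i,\qquad \Sigma=\sum_{t,i}\phi_t^i(\phi_t^i)^\top .$$

Let $w^*$ minimize $\|V-V_w\|^2$, and call the minimum $\mathrm{OPT}$. The vector $w^*$ is the output of DoubleSWEET-MC-LS with zero ridge (Sec. B.3).

**Precision.** An episode is *admissible* if $\gamma$, the rewards and the feature coordinates are multiples of $1/B$ in $[-1,1]$, and $\Sigma\succeq B^{-1}I$, for a given integer $B$. A *word* has $O(W)$ bits, where $W=\log_2(2NSTdB(1+1/\varepsilon))$. Tildes hide powers of $W$.

**Accuracy.** A learner has *factor* $1+\varepsilon$ if, on every admissible episode, its output satisfies

$$\|V-V_w\|^2\le(1+\varepsilon)\,\mathrm{OPT}\tag{2}$$

with probability at least $2/3$. Equivalently, $\|V_w-V_{w^*}\|^2\le\varepsilon\,\mathrm{OPT}$.

**Memory.** The memory $M\ge1$ is the number of bits kept between consecutive observations. At each time, our algorithms read the current states $X_t^i$ at most once, and then read the records once. Our lower bounds allow much more: unlimited access to the current batch, including agent identities, and a free random string. They charge only the bits carried between batches.

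**Remark 1 (Mean-Field Values).** For any function $V^\circ$, (2) and the triangle inequality give

$$\|V_w-V^\circ\|\le\sqrt{1+\varepsilon}\,\min_u\|V_u-V^\circ\|+(1+\sqrt{1+\varepsilon})\,\|V-V^\circ\|.$$

If $V^\circ$ is the mean-field value, and the empirical transition flows and rewards converge as $N\to\infty$, then $\|V-V^\circ\|/\sqrt N\to0$. Hence the same factor holds for the mean-field value in the limit.

## 3 METHODOLOGY

We first give a deterministic base algorithm, then refine its output with the Scout Algorithm, and finally show that both are optimal in the senses stated above.

### 3.1 BASE ALGORITHM: RAMPED LSTD

Fix an integer $q\ge1$. Set $h_{-1}=0$, and let $h_t$ be $1+\gamma^2h_{t-1}$ rounded up to a multiple of $1/(qT)$. Ramped LSTD accumulates and solves the linear system

$$\sum_{t,i}h_t\,\phi_t^i\,\delta_t^i(w)=0.\tag{3}$$

The weights are those of emphatic TD (Sutton et al., 2016), with the free decay rate of Hallak et al. (2016) set to $\gamma^2$.

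**Theorem 1 (Deterministic Upper Bounds).**
*(a) Ramped LSTD has factor $H+1/q$ and uses $O(d^2(W+\log q))$ bits.*
*(b) A finite-precision version of DoubleSWEET-LSTD(1) has factor $1+\varepsilon$ and uses $O((d\min\{N,S\}+d^2)W)$ bits.*

The proof is in Appendix B.

### 3.2 THE SCOUT ALGORITHM

A *scout* is a virtual walker on the observed flow. At each node it collects the average TD error of all agents there, and then follows one of them at random. These averages vanish at $w^*$ when $\mathrm{OPT}=0$, which makes a relative-error guarantee possible. A scout carries no trace vector. It stores its origin node and re-evaluates the feature there when needed, so it occupies $O(1)$ words.

**One Sketch.** Define

$$g_0(w)=\sum_{t,i}\phi_t^i\delta_t^i(w)=g_0(0)-Dw,\qquad \Sigma_t=B^{-1}I+\sum_{s\le t}\sum_i\phi_s^i(\phi_s^i)^\top .$$

A sketch of rate $\rho$ is an affine map $\widehat g:\mathbb R^d\to\mathbb R^d$, stored through its coefficients. It equals $g_0$ plus the contributions made in Step 2 below. At time $t$, it does the following, with all random choices independent.

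1. Read the current states and update $\Sigma_t$. Each scout counts the $n$ agents at its node, chooses one of them uniformly, and rounds $N/n$ without bias to an adjacent integer $\xi$.
2. For each record $i$ and each scout at its source node, add $\frac{\xi}{Np}\phi(y_0)\,\delta_t^i(\cdot)$ to $\widehat g$. Here $y_0$ and $p$ are the scout's origin and launch rate. The scout notes the destination of its chosen agent.
3. In the same scan, each record with $\phi_t^i\ne0$ computes $\ell_t^i=(\phi_t^i)^\top\Sigma_t^{-1}\phi_t^i$. Let $p$ be the least number in $\{2^j:j\in\mathbb Z\}$ with $p\ge\rho\ell_t^i$. The record launches $p$ scouts if $p\ge1$, and one scout with probability $p$ otherwise. They have origin $(t,X_t^i)$ and noted destination $X_{t+1}^i$, and they skip Step 2 in this batch.
4. Each scout, old or new, moves to its noted destination with probability $\gamma$ and is deleted otherwise. All scouts are deleted after the last batch.

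**Refinement.** Assume $\varepsilon\le H$, replacing $\varepsilon$ by $H$ otherwise. Set

$$\mu=\varepsilon/54,\qquad \rho=32H/\mu,\qquad J=\lceil\log_2(3H^2/\mu)\rceil .$$

During the episode, run Ramped LSTD with $q=1$, together with $J$ independent sketches $\widehat g_1,\dots,\widehat g_J$. Abort if more than $12J\rho d\ln(1+BNT)$ scouts are launched. After the episode, let $w_0$ solve (3), compute

$$w_j=w_{j-1}+(\Sigma+\mu D)^{-1}\big(\widehat g_j(w_{j-1})+\mu\,g_0(w_{j-1})\big),\qquad j=1,\dots,J,\tag{4}$$

and output $w_J$. Since the sketches are affine maps, they can be built before the points $w_{j-1}$ are known.

**Theorem 2 (Scout Guarantee).** *For every $\varepsilon>0$ and $\gamma\in[0,1]$, the Scout Algorithm has factor $1+\varepsilon$ and uses $\widetilde O(d^2+dH/\varepsilon)$ bits.*

The proof is in Appendix C.

**Remark 2 (Time and Space Complexity).** For $\varepsilon\le H$, the memory is $O(d^2W^2+dHW^3/\varepsilon)$ bits. The running time is polynomial in $N,T,d,W$ and $1/\varepsilon$. We have not optimized the time or the constants.

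### 3.3 THEORETICAL ANALYSIS

**Randomized Learners.** The following bounds apply to all learners, whether or not they use traces.

**Theorem 3 (Memory Lower Bounds).** *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge1/2$, $2\le T\le B$, $S>2d$ and $N\ge2d$.*

*(a) For some feature map, every learner with factor $1+\varepsilon$ has*
$$M\ge c\min\{N,\ dS,\ d^2+dH/\varepsilon\}.$$

*(b) If $\varepsilon\le cH$, then for some feature map, every learner with factor $1+\varepsilon$ that reads the whole episode $K$ times has $KM\ge c\min\{N,S,dH/\varepsilon\}$.*

Theorems 1(b), 2 and 3(a) together answer the main question.

**Corollary 1 (Memory Complexity).** *Under the conditions of Theorem 3, consider the optimal memory for factor $1+\varepsilon$, in the worst case over feature maps. If $N\ge dS$, it is*
$$\widetilde\Theta\big(d\min\{S,\ d+H/\varepsilon\}\big).$$
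*For fixed $d$ and every $N\ge2d$, it is $\widetilde\Theta(\min\{N,S,1+H/\varepsilon\})$.*

For example, with $\gamma=1$, $N\ge dS$ and $T\ge\varepsilon S$, no learner improves on the $Sd$ storage of DoubleSWEET by more than a logarithmic factor.

**Deterministic Learners.** Without randomness, the factor in Theorem 1(a) cannot be improved by any learner with sublinear memory.

**Theorem 4 (Exact Deterministic Threshold).** *Fix $T\ge2$, a rational $\gamma\in(0,1]$ and $1\le C<H$. There are $c'>0$ and $B_0$ such that, for every $B\ge B_0$ with $B\gamma\in\mathbb Z$ and all $N,S\ge3$, some one-dimensional feature map forces every deterministic learner with factor $C$ to use $M\ge c'\min\{N,S\}$ bits.*

The proofs of Theorems 3 and 4 are in Appendix D. They reduce from inner-product estimation, in the manner of Indyk & Woodruff (2003).

## 4 CONCLUSION

We determined, up to logarithmic factors, the memory needed for replay-free linear policy evaluation in a large population. Traces per agent, traces per state and scouts pay for $N$, $S$ and $H/\varepsilon$ respectively, and one of these costs is unavoidable. Randomness is essential to the third option. Our results are theoretical, and we have not tested the algorithm empirically. The case $S\le2d$ remains open, as does a gap of at most $\widetilde O(d)$ when $N$ is the smallest term in Theorem 3(a).

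## REFERENCES

P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

Anonymous. Memory-efficient replay-free policy evaluation for mean-field games. Under review for ICLR 2027, 2026.

S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 1996.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41(5), 2012. arXiv:1009.3460.

M. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX*, 2016.

A. Hallak, A. Tamar, R. Munos, and S. Mannor. Generalized emphatic temporal difference learning: Bias-variance analysis. *AAAI*, 2016.

J. Halton. Sequential Monte Carlo. *Proceedings of the Cambridge Philosophical Society*, 58, 1962.

P. Indyk and D. Woodruff. Tight lower bounds for the distinct elements problem. *FOCS*, 2003.

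W. Mou, A. Pananjady, and M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations, 2020. arXiv:2012.05299.

R. Munos. Geometric variance reduction in Markov chains: Application to value function and gradient estimation. *JMLR*, 7:413–427, 2006.

Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies, 2018. arXiv:1805.00869.

M. Pilanci and M. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 17, 2016.

R. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17, 2016.

J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.

J. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44(10), 1999.

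H. van Hasselt, S. Madjiheurem, M. Hessel, D. Silver, A. Barreto, and D. Borsa. Expected eligibility traces. *AAAI*, 2021.

## A APPENDIX ROADMAP

- In Sec. B, we record the geometry of the observed flow and prove Theorem 1.
- In Sec. C, we bound the variance of a sketch and prove Theorem 2.
- In Sec. D, we construct the hard episodes and prove Theorems 3 and 4.

## B FLOW GEOMETRY AND DETERMINISTIC LEARNERS

### B.1 Setting and Notation

Put $L=I-P$, $G=L^{-1}=\sum_{j<T}P^j$ and $\mathcal E(f)=\langle f,Lf\rangle$. The adjoint of $P$ is

$$(P^*f)(y')=\gamma\sum_y\frac{n(y,y')}{n(y')}f(y).$$

Let $\mathcal F=\{V_w:w\in\mathbb R^d\}$, $e_w=V-V_w$ and $e^*=e_{w^*}$, so that $e^*\perp\mathcal F$. Since $LV=r$, the TD errors at a node $y=(t,x)$ satisfy

$$\sum_{i:X_t^i=x}\delta_t^i(w)=n(y)\,(Le_w)(y).\tag{B.1}$$

In particular, $u^\top g_0(w)=\langle V_u,Le_w\rangle$ and $u^\top Du=\mathcal E(V_u)$.

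**Lemma 1 (Flow Inequalities).** *For $f\ge0$, we have $\langle1,Pf\rangle\le\gamma\langle1,f\rangle$ and $\langle1,Gf\rangle\le2H\langle1,f\rangle$. For every $f$,*

$$0\le\mathcal E(f)\le2\|f\|^2,\qquad \|Lf\|^2+\|f\|^2-\|Pf\|^2=2\mathcal E(f),\qquad \|L^*f\|^2\le2\mathcal E(f).$$

*Proof.* The first inequality follows from $\sum_yn(y,y')\le n(y')$. The second follows by iteration, because $\sum_{j<T}\gamma^j\le(1+\gamma)H$. Jensen's inequality gives $(Pf)^2\le P(f^2)$, so $P$ and $P^*$ have norm at most one. This bounds $\mathcal E$. The identity follows by expanding $\|f-Pf\|^2$. The same identity for $P^*$ gives the last inequality. □

### B.2 Perturbed Projection Lemma

**Lemma 2.** *Let $C\ge1$, and let $Q$ be a linear map from $\mathcal F$ to functions on nodes, with $\|Qf\|^2\le(1-1/C)\|f\|^2$. Then exactly one $w$ satisfies $\langle f-Qf,e_w\rangle=0$ for all $f\in\mathcal F$, and $\|e_w\|^2\le C\cdot\mathrm{OPT}$.*

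*Proof.* The system is nonsingular because $\langle f-Qf,f\rangle>0$ for $f\neq0$ and $\Sigma\succ0$. Take $f=v:=V_w-V_{w^*}$. Since $e_w=e^*-v$,

$$\|v\|^2=-\langle v,e_w\rangle=-\langle Qv,e_w\rangle\le\sqrt{1-1/C}\,\|v\|\,\|e_w\|.$$

Hence $\mathrm{OPT}=\|e_w\|^2-\|v\|^2\ge\|e_w\|^2/C$. □

### B.3 Proof of Theorem 1

**Part (a).** Let $C=H+1/q$ and $\omega_t=h_t/C$. The rounding errors total at most $1/q$, so $0\le\omega_t\le1$. By (B.1), system (3) has the form in Lemma 2 with $Qf=f-L^*(\omega f)$.

For a node $y$ at time $t$, let $\bar f(y)$ be the average of $f$ over the previous nodes of its agents, with $\bar f=0$ at $t=0$. Then $Qf(y)=(1-\omega_t)f(y)+\gamma\omega_{t-1}\bar f(y)$. By Cauchy–Schwarz,

$$Qf(y)^2\le\big(1-\omega_t+\gamma^2\omega_{t-1}\big)\big((1-\omega_t)f(y)^2+\omega_{t-1}\bar f(y)^2\big).$$

The first factor is at most $1-1/C$. Sum the second factor with weights $n(y)$ and apply Jensen's inequality to $\bar f^2$. Each term $n(y)f(y)^2$ at time $t$ receives total weight at most $(1-\omega_t)+\omega_t=1$. Thus Lemma 2 applies. The $d^2+d$ coefficients of (3) are stored exactly with $O(W+\log q)$ bits each.

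**Part (b).** At $\lambda=1$, the state-wise trace of DoubleSWEET satisfies $z=\phi+P^*z$. Therefore

$$\sum_yn(y)z(y)r(y)=\sum_yn(y)\phi(y)V(y)=\Sigma w^*,$$

which identifies the output of DoubleSWEET-MC-LS as $w^*$.

Now round every coordinate to a multiple of $\nu$ after each step, where $1/\nu$ is the least integer with $\nu^2dNTB\le\varepsilon/(1+\varepsilon)$. The rounded trace satisfies $L^*\tilde z=\phi+\Delta$, with all coordinates of $\Delta$ bounded by $\nu$. Accumulate exactly, and then solve, $\sum_{t,i}\tilde z(t,X_t^i)\delta_t^i(w)=0$. This has the form in Lemma 2 with $QV_u=-u^\top\Delta$, and

$$\|u^\top\Delta\|^2\le\nu^2dNT|u|^2\le\nu^2dNTB\,\|V_u\|^2\le\Big(1-\frac1{1+\varepsilon}\Big)\|V_u\|^2 .$$

Each slice has at most $\min\{N,S\}$ occupied states, and each stored number fits in a word. □

## C ANALYSIS OF THE SCOUT ALGORITHM

### C.1 Sketch Variance Lemma

**Explanation.** A scout's expected total from a node is the value error at that node. Its variance is generated by changes in that error along its path, and $\mathcal E$ measures these changes. Throughout this section the episode is fixed, and $|u|_{\Sigma^{-1}}^2=u^\top\Sigma^{-1}u$.

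**Lemma 3.** *For every fixed $w$, a sketch of rate $\rho$ satisfies $\mathbb E\,\widehat g(w)=\Sigma(w^*-w)$ and*

$$\mathbb E\,\big|\widehat g(w)-\Sigma(w^*-w)\big|^2_{\Sigma^{-1}}\le\frac2\rho\Big(\|e_w\|^2+4H\,\mathcal E(e_w)\Big).$$

*It launches at most $2\rho d\ln(1+BNT)$ scouts in expectation.*

*Proof.* Write $e=e_w$.

**Step 1: one scout.** Leave aside the factor $\phi(y_0)/p$. By (B.1), a scout at $y$ collects $\chi\,(Le)(y)$, where $\chi=\xi n(y)/N$ has mean one and variance at most one. Let $Z(y)$ be its total from $y$ onward. Independently of $\chi$, it continues from $y'$ with probability $P(y,y')$ and stops with the remaining probability. Hence $\mathbb EZ=GLe=e$.

By the law of total variance, $s(y)=\operatorname{Var}Z(y)$ satisfies

$$s\le\psi+Ps,\qquad \psi:=(Le)^2+P(e^2)-(Pe)^2\ge0.$$

Thus $s\le G\psi$. Lemma 1 gives $\langle1,\psi\rangle\le\|Le\|^2+\|e\|^2-\|Pe\|^2=2\mathcal E(e)$, and therefore

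$$\langle1,s\rangle\le4H\,\mathcal E(e).\tag{C.1}$$

**Step 2: the mean.** Consider a record with $t<T-1$ and destination node $y'$. A scout launched by it has total $Y_t^i$, which is distributed as $Z(y')$ with probability $\gamma$ and is zero otherwise. For $t=T-1$, set $Y_t^i=0$. The record launches $p$ scouts on average, each with weight $1/p$. So

$$\mathbb E\,\widehat g(w)=\sum_yn(y)\phi(y)\big(Le+Pe\big)(y)=\sum_yn(y)\phi(y)e(y)=\Sigma(w^*-w).$$

**Step 3: the variance.** The scouts of different records are independent. In both launch cases, the scalar multiplying $\phi_t^i$ has variance at most $\mathbb E(Y_t^i)^2/p$. Admissibility gives $\Sigma_t\preceq2\Sigma$, so $|\phi_t^i|^2_{\Sigma^{-1}}\le2\ell_t^i\le2p/\rho$. The total variance is therefore at most

$$\frac2\rho\sum_{t,i}\mathbb E(Y_t^i)^2\le\frac2\rho\,\langle1,e^2+s\rangle .$$

Now apply (C.1).

**Step 4: the number of scouts.** Let $\Sigma_{-1}=B^{-1}I$. The inequality $1-x\le-\ln x$ gives

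$$\sum_i\ell_t^i=\operatorname{tr}(I-\Sigma_t^{-1}\Sigma_{t-1})\le\ln\det\Sigma_t-\ln\det\Sigma_{t-1}.$$

The sum over $t$ is at most $\ln\det(I+B\Sigma)\le d\ln(1+BNT)$, because $\operatorname{tr}\Sigma\le dNT$. Finally, $p\le2\rho\ell_t^i$. □

### C.2 Proof of Theorem 2

We first analyze the algorithm without its abort rule. The matrix $\Sigma+\mu D$ is invertible because $u^\top Du\ge0$. Define

$$v_j=V_{w_j}-V_{w^*},\qquad \Psi_j=\|v_j\|^2+\mu\,\mathcal E(v_j),\qquad \zeta_j=\widehat g_j(w_{j-1})-\Sigma(w^*-w_{j-1}).$$

**Step 1: one refinement.** Equation (4) rearranges to $\Sigma(w_j-w^*)=\zeta_j+\mu g_0(w_j)$. Multiply by $(w_j-w^*)^\top$, and use $e_{w_j}=e^*-v_j$ and Lemma 1:

$$\begin{aligned}\Psi_j&=(w_j-w^*)^\top\zeta_j+\mu\langle L^*v_j,e^*\rangle\\&\le\|v_j\|\,|\zeta_j|_{\Sigma^{-1}}+\mu\sqrt{2\,\mathcal E(v_j)\,\mathrm{OPT}}\\&\le\tfrac12\Psi_j+\tfrac12|\zeta_j|^2_{\Sigma^{-1}}+\mu\,\mathrm{OPT}.\end{aligned}$$

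Hence $\Psi_j\le|\zeta_j|^2_{\Sigma^{-1}}+2\mu\,\mathrm{OPT}$.

**Step 2: contraction.** The sketch $\widehat g_j$ is independent of $w_{j-1}$. We have $\|e_{w_{j-1}}\|^2=\mathrm{OPT}+\|v_{j-1}\|^2$. Since $\mathcal E$ is a nonnegative quadratic form, $\mathcal E(e_{w_{j-1}})\le4\,\mathrm{OPT}+2\mathcal E(v_{j-1})$. Lemma 3 and $\mu\le H$ give

$$\mathbb E\big[|\zeta_j|^2_{\Sigma^{-1}}\,\big|\,w_{j-1}\big]\le\frac{\mu}{16H}\Big(17H\,\mathrm{OPT}+\|v_{j-1}\|^2+8H\mathcal E(v_{j-1})\Big)\le\tfrac12\Psi_{j-1}+2\mu\,\mathrm{OPT}.$$

Thus $\mathbb E\Psi_j\le\frac12\mathbb E\Psi_{j-1}+4\mu\,\mathrm{OPT}$.

**Step 3: accuracy.** Theorem 1(a) gives $\|v_0\|^2\le H\cdot\mathrm{OPT}$, so $\Psi_0\le(1+2\mu)H\cdot\mathrm{OPT}\le3H^2\,\mathrm{OPT}$. Consequently,

$$\mathbb E\|v_J\|^2\le2^{-J}\Psi_0+8\mu\,\mathrm{OPT}\le9\mu\,\mathrm{OPT}=\tfrac\varepsilon6\,\mathrm{OPT}.$$

By Markov's inequality, (2) fails with probability at most $1/6$. If $\mathrm{OPT}=0$, then $v_J=0$ almost surely. By Lemma 3 and Markov's inequality again, the algorithm aborts with probability at most $1/6$.

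**Step 4: memory.** A nonzero score $\ell_t^i$ lies between $B^{-2}(1+dNT)^{-1}$ and $1$. Every launch rate therefore has exponent $O(W)$ in absolute value. So all sketch coefficients have magnitude $2^{O(W)}$ and a common denominator $2^{O(W)}$, and they are stored exactly. The sketches use $O(Jd^2)$ words and the scouts use $O(J\rho d\ln(1+BNT))$ words, with $J=O(W)$. □

## D MEMORY LOWER BOUNDS

### D.1 The Hard Episodes

**Explanation.** Groups of agents wait for almost the whole episode and then scatter. The rewards appear only after the scattering pattern has left the learner's view. An error in a group's average reward is charged throughout the wait, whereas the unavoidable error is charged only once.

**Formal construction.** Let $A\in\{\pm1\}^{m\times k}$ and $b\in\{\pm1\}^k$, with $N\ge2mk$ and $S\ge2\max\{m,k\}+1$. There are $2mk$ active agents, indexed by $(j,l,\tau)\in[m]\times[k]\times\{\pm1\}$. Agent $(j,l,\tau)$ stays at state $(j,\tau A_{jl})$ with zero reward for $t\le T-2$. At time $T-1$ it is at state $(l,\tau)$ and receives reward $\tau b_l$. All other agents stay in an idle state with zero reward and features, where the active agents join them at time $T$.

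Batches $0,\dots,T-2$ depend only on $A$. The last batch depends only on $b$, even when identities are visible.

Put $\theta=Ab/k\in[-1,1]^m$ and $\beta=(\gamma^{T-1-t})_{t=0}^{T-2}$, so that $|\beta|^2=H-1$. For $t\le T-2$, the value at $(j,\sigma)$ is $\sigma\beta_t\theta_j$. Round $\beta$ coordinatewise to the nearest multiples of $1/B$ to obtain $\tilde\beta$. Set $\phi(t,(j,\sigma))=\sigma\tilde\beta_t\mathbf e_j\in\mathbb R^m$ for $t\le T-2$, and set $\phi(T-1,\cdot)=0$. Since $\tilde\beta_{T-2}=\gamma$, we have $\Sigma\succeq2\gamma^2I$. The episode is thus admissible when $2\gamma^2B\ge1$.

Let $\kappa\tilde\beta$ be the projection of $\beta$ onto $\tilde\beta$. Then $\kappa>0$ and $\eta:=|\beta-\kappa\tilde\beta|^2\le T/(4B^2)$. Each waiting state holds $k$ agents, and each active agent has squared error one in the last slice. Hence

$$\frac{\|V-V_w\|^2}{2mk}=1+\eta\frac{|\theta|^2}m+(H-1-\eta)\frac{|w/\kappa-\theta|^2}m .\tag{D.1}$$

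Under the conditions of Theorem 3, $H\ge5/4$ and $\eta\le1/8$, so $H-1-\eta\ge H/10$. In that case, (2) implies

$$|w/\kappa-\theta|^2\le12\,\varepsilon m/H.\tag{D.2}$$

### D.2 Matrix–Vector Communication Lemma

**Lemma 4.** *Alice holds $A\in\{\pm1\}^{m\times k}$, Bob holds $b\in\{\pm1\}^k$, and they share randomness. Alice sends $M$ bits. Suppose that, for every input, Bob outputs $x$ with $|x-Ab|\le\sqrt{mk}/25$ with probability at least $2/3$. Then $M\ge mk/120$.*

*Proof.* Take $A$ and $b$ uniform and independent. Put $u=x/|x|$, or $u=0$ if $x=0$. We always have both $\langle u,Ab\rangle\ge|Ab|-2|x-Ab|$ and $\langle u,Ab\rangle\ge-|Ab|$, where the inner products in this proof are Euclidean.

A sum of $k$ independent signs has second moment $k$ and fourth moment at most $3k^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{k/3}$. So $\mathbb E|Ab|\ge\sqrt{mk/3}$, and

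$$\mathbb E\langle u,Ab\rangle\ge\tfrac13\mathbb E|Ab|-\tfrac2{25}\sqrt{mk}\ge0.11\sqrt{mk}.$$

Now fix all randomness of the protocol. For each message $s$, let $Z_s=\mathbb E_b[u(s,b)\,b^\top]$. The coordinates of $b$ are orthonormal, so Bessel's inequality gives $\|Z_s\|_F\le1$. Each $\langle Z_s,A\rangle_F$ is therefore centered and 1-subgaussian, and

$$\mathbb E_{A,b}\langle u,Ab\rangle\le\mathbb E_A\max_s\langle Z_s,A\rangle_F\le\sqrt{2M\ln2}.$$

Averaging over the protocol's randomness and comparing the two bounds proves the lemma. □

### D.3 Proof of Theorem 3

**Part (a), when $H/\varepsilon\ge7500d$.** Use Sec. D.1 with $m=d$ and

$$k=\Big\lfloor\min\Big\{\frac N{2d},\ \frac{S-1}2,\ \frac H{7500\,\varepsilon}\Big\}\Big\rfloor\ge1 .$$

Alice runs the learner on her batches and sends its memory. Bob finishes the run and outputs $x=kw/\kappa$. By (D.2), with probability at least $2/3$,

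$$|x-Ab|^2\le(12\varepsilon k/H)\,dk\le dk/625.$$

Lemma 4 gives $M\ge dk/120=\Omega(\min\{N,dS,dH/\varepsilon\})$, which suffices in this case.

**Part (a), when $H/\varepsilon<7500d$.** It suffices to prove $M=\Omega(\min\{N,d^2\})$, and we may assume $d\ge2$. Let $k=\lfloor\min\{d/2,N/(2d)\}\rfloor$ and $m=d-k$. Modify the episode so that the agents scatter between times $0$ and $1$, receive their rewards at time $1$, and are idle afterwards. Use the features

$$\phi(0,(j,\sigma))=\sigma\mathbf e_j,\qquad \phi(1,(l,\tau))=\tau\mathbf e_{m+l}.$$

Then $\Sigma\succeq2I$, $\mathrm{OPT}=0$ and $w^*=(\gamma Ab/k,\,b)$. A successful learner returns $w^*$ exactly, so Lemma 4 gives $M\ge mk/120$.

**Part (b).** We use Theorem 2.7 of Chakrabarti & Regev (2012). It states that there is an absolute $\varepsilon_0>0$ for which the following task needs $\Omega(n)$ bits of two-way communication. For uniform independent $a,b\in\{\pm1\}^n$, distinguish $a^\top b\ge2\sqrt n$ from $a^\top b<-2\sqrt n$ with error probability at most $\varepsilon_0$, any answer being allowed in between. By averaging, the bound also holds with shared randomness.

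Set

$$k=\Big\lfloor\min\Big\{\frac N{2d},\ \frac{S-1}{2d},\ \frac{\varepsilon_0H}{54\,\varepsilon}\Big\}\Big\rfloor,\qquad n=dk.$$

For $c$ small enough, $k\ge1$. Split $a$ and $b$ into $d$ blocks of length $k$, and draw shared uniform signs $\sigma_1,\dots,\sigma_d$. Form $d$ disjoint copies of the episode in Sec. D.1 with $m=1$. Copy $j$ has inputs $(\sigma_ja_j,b_j)$ and uses feature coordinate $j$. Then (D.1) and (D.2) hold with $m=d$ and $\theta_j=\sigma_ja_j^\top b_j/k$.

The players simulate a constant number of independent runs, using $O(KM)$ bits. Let $\Delta^2=12\varepsilon d/H$. With probability at least $1-\varepsilon_0/2$, more than half of the estimates $w/\kappa$ are within $\Delta$ of $\theta$. Bob selects an estimate $\hat\theta$ that is within $2\Delta$ of more than half of them. On this event, one exists and $|\hat\theta-\theta|\le3\Delta$.

The simulated episode is independent of $\sigma$, since $a$ is uniform. So $\hat\theta-\theta$ is also independent of $\sigma$. Conditionally on the episode and the runs, and on the event above,

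$$\mathbb E\Big(k\sum_j\sigma_j\hat\theta_j-a^\top b\Big)^2=k^2|\hat\theta-\theta|^2\le\frac{108\,\varepsilon k}H\,n\le2\varepsilon_0n .$$

By Chebyshev's inequality, the error reaches $2\sqrt n$ with conditional probability at most $\varepsilon_0/2$. Hence the sign of $\sum_j\sigma_j\hat\theta_j$ solves the task, and $KM=\Omega(dk)$. □

**Remark 3 (Sampled Populations).** Part (a) does not rely on adversarial trajectories. Use shared randomness to draw each agent's label $(j,l,\tau)$ independently and uniformly. The agents are then independent copies of a Markov chain that starts uniformly and jumps from $(j,\sigma)$ to $(l,\sigma A_{jl})$ with $l$ uniform. Each player can still generate their own batches. The right side of (D.1) is now the error against the true value under the true occupancy, and the second construction remains realizable. So a learner with factor $1+\varepsilon$ for the true value needs $\Omega(d\min\{S,d+H/\varepsilon\})$ bits, however large $N$ is.

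### D.4 Proof of Theorem 4

Use Sec. D.1 with $m=1$ and $k=\lfloor\min\{N,S-1\}/2\rfloor$. Some memory state after batch $T-2$ is shared by a set $\mathcal A\subseteq\{\pm1\}^k$ of Alice's inputs with density at least $2^{-M}$.

Let $f$ be the Hamming distance to $\mathcal A$. For uniform $x$, the bounded-differences inequality gives

$$2^{-M}\le\mathbb P(f(x)=0)\le\exp\big(-2(\mathbb Ef)^2/k\big).$$

Hence some $x$ has $f(x)+f(-x)\le\alpha k$, where $\alpha=\sqrt{2M\ln2/k}$. We may assume $\alpha<1$, since otherwise the claim holds. Then $\mathcal A$ contains vectors $a$ and $a'$ that differ in at least $(1-\alpha)k$ coordinates.

Take $b=a$. The episodes for $a$ and $a'$ have $\theta=1$ and $\theta\le-1+2\alpha$ respectively, and the learner returns the same $w$ on both. On one of them, $|w/\kappa-\theta|\ge1-\alpha$. By (D.1), once $B$ is large enough that $\eta<H-1$ and the episodes are admissible,

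$$C\ge1+\frac{(H-1-\eta)(1-\alpha)^2}{1+\eta}.$$

The right side tends to $H>C$ as $(\eta,\alpha)\to0$, and $\eta\le T/(4B^2)$. Therefore, for $B\ge B_0$, the quantity $\alpha$ is bounded below by a positive constant that depends only on $H$ and $C$. Thus $M=\alpha^2k/(2\ln2)\ge c'\min\{N,S\}$. □
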